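# Prewhitened Independent Component Analysis With Many Heavy-Tailed Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study prewhitened characteristic-function ICA (PCFICA) in identifiable models where any number of sources may have infinite variance. For a weight density of finite variance, such as the usual Gaussian, the estimator is consistent whenever the sources have moments of order 8/5. For the Gaussian weight and four or more sources, 8/5 cannot be lowered. With a finite-variance weight, sources with a common power-tail index $\alpha$ are unmixed $\sqrt n$-consistently, and faster if $\alpha<1$. For the Gaussian weight, a super-efficiency conjecture of Chen and Bickel on two identically distributed symmetric stable sources holds exactly when $\alpha<1$. Their consistency statement for one heavy-tailed source is shown to need a further assumption. Finally, one fixed, slowly decaying weight gives consistency for all sources with a moment of some positive order and a Hölder continuous distribution function.**

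***Index Terms*—Characteristic function, consistency, heavy tails, independent component analysis, prewhitening, super-efficiency.**

## I. Introduction

In independent component analysis (ICA), one observes $n$ independent copies of

$$\mathbf X=A\mathbf S,\tag{1}$$

where $A$ is a nonsingular $m\times m$ matrix and the sources $S_1,\dots,S_m$ are independent. The aim is to estimate $W=A^{-1}$ up to the order and scale of its rows. Throughout, $m\ge2$ is fixed and the identifiability conditions hold: no source is constant and at most one is Gaussian [9].

Eriksson and Koivunen [8] proposed minimizing a weighted distance between the joint empirical characteristic function (e.cf.) of the outputs and the product of its marginals. Chen and Bickel [4] proved that this is consistent without moment assumptions. Their fast version, PCFICA, first whitens the data by the sample covariance matrix and then searches only over orthogonal matrices. Their main result on PCFICA [4, Th. 4] asserts consistency when i) all variances are finite, ii) all but one are finite, or iii) $m=2$ and both sources are heavy-tailed and stable. It gives no rate and excludes all models with $m\ge3$ and two infinite variances. They also conjectured that the super-efficiency found in [15], for two sources with the same symmetric stable law, survives prewhitening.

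Later work on heavy tails has treated other procedures. Anderson *et al.* gave a polynomial-time algorithm under moments of order above one [1], and showed that the sample covariance can supply its orthogonalization step [2]. Their data are damped before the rotation is estimated. Samworth and Yuan [14] proved consistency of log-concave maximum likelihood under first moments. For distance covariance ICA [12], there are consistency results allowing infinite variance [6], [7], a limit law under moments of order above four [11], and a robust variant [10]. We know of no extension of [4, Th. 4] for PCFICA itself, and of no resolution of the conjecture.

The paper proceeds as follows. Section II gives an error bound for arbitrary source laws, deduces consistency under moments of order 8/5, and settles the conjecture for the Gaussian weight. Section III shows that 8/5 is sharp and gives a counterexample to case ii) as printed. Section IV shows that a different weight reduces the moment requirement to any positive order, under mild smoothness. Technical lemmas are in the Appendix.

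We write $B_k$ for the $k$th row of $B$, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbb P_n$ for the sample average, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ do not depend on $n$. The notation $\xi_n\asymp_P\eta_n$ means that both ratios are $O_P(1)$, and "w.h.p." means with probability tending to one. We often use the Marcinkiewicz–Zygmund law: if $E|Y|^p<\infty$ with $0<p<2$, and $EY=0$ when $p\ge1$, then $\mathbb P_nY=o(n^{1/p-1})$ a.s.

## II. Statistical Properties of PCFICA

### A. Review of the Method

Let $\lambda_1$ be a symmetric, continuous, positive density, called the weight, and let $\lambda(t)=\prod_k\lambda_1(t_k)$. Put $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,\lambda\,dt$, with norm $\|\cdot\|_\lambda$. The *Gaussian weight* is the standard normal density. Its characteristic function is $\rho(x)=e^{-x^2/2}$.

Let $\sigma_j^2=\mathbb P_n(S_j-\bar S_j)^2$, $\Gamma=\operatorname{diag}(\sigma_j)$, $Z_j=(S_j-\bar S_j)/\sigma_j$, and $R=\mathbb P_n\mathbf Z\mathbf Z^T$. By Lemma 1 in the Appendix,

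$$r:=\|R-I\|=O_P(n^{-1/2}),$$

so we work on the event that $r$ is small. Let $\varphi$ and $\varphi_j$ be the e.cf.'s of $\mathbf Z$ and $Z_j$, and define

$$D_B(t)=\varphi(B^Tt)-\prod_k\varphi(t_kB_k).$$

The orthogonal transforms of the centered, whitened data are exactly the vectors $B\mathbf Z$ with $B\in\mathcal B=\{B:BRB^T=I\}$. Translations do not affect the contrast. Hence the PCFICA estimator $\hat W$ of [4, (11), (12)] satisfies

$$\hat WA=\hat B\Gamma^{-1},\qquad \hat B\in\operatorname{argmin}_{B\in\mathcal B}\|D_B\|_\lambda .\tag{2}$$

Our results hold for any measurable choice of global minimizer.

Let $[M]$ be $M$ with its rows scaled to unit length. With $P$ ranging over signed permutation matrices, set

$$d_n=\min_P\|[\hat WA]-P\|,\qquad \varepsilon_n=\min_P\|\hat B-P\|.$$

The error $d_n$ is within constant factors of $\min_P\|[\hat W]-P[W]\|$. Thus $d_n\to_P0$ is *consistency* in the sense of [4], apart from conventions for sign and order. We call $\varepsilon_n\to_P0$ *separation*, since $\hat BR$ is the sample correlation matrix between outputs and sources.

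Consistency implies separation. Indeed, after a signed permutation of rows, $|\hat B_{kj}|\le Cd_n$ whenever $k\ne j$ and $\sigma_j\le\sigma_k$. A matrix that is nearly triangular and nearly orthogonal is nearly diagonal.

Finally, with $a_j=\mathbb P_n|Z_j|\le1$, the derivative

$$\frac{\partial D_B}{\partial B_{kj}}=t_k\Big[\partial_j\varphi(B^Tt)-\partial_j\varphi(t_kB_k)\prod_{l\ne k}\varphi(t_lB_l)\Big]\tag{3}$$

is bounded by $2|t_k|a_j$. All second derivatives in $B$ are bounded by $C\|t\|^2$.

### B. Convergence Rates for Arbitrary Sources

Let $\sigma_{(1)}\ge\sigma_{(2)}$ be the two largest of the $\sigma_j$.

*Theorem 1:* Let $\lambda_1$ have finite variance. With no moment assumption on the sources,

$$\varepsilon_n=O_P\big(n^{-1/2}\sigma_{(2)}^4\big),\qquad d_n=O_P\big(n^{-1/2}\sigma_{(1)}\sigma_{(2)}^3\big).\tag{4}$$

In particular, PCFICA is consistent if $E|S_j|^{8/5}<\infty$ for all $j$. More generally, it is consistent if one source has a moment of order $p'$ and the others have moments of order $p$, where $0<p'\le p\le2$ and $3/p+1/p'\le5/2$.

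For finite variances, (4) gives the rate $n^{-1/2}$. If only one variance is infinite, it gives separation at rate $n^{-1/2}$, however heavy that tail is.

The difficulty is that standardization shrinks an infinite-variance source toward a point mass, so the limiting contrast cannot identify it. We therefore measure how much non-Gaussianity remains at sample size $n$. Put $\tau=1/(2\sqrt m)$. Let $\kappa_j$ be the distance in $L^2[-\tau,\tau]$ from $\log\varphi_j$ to the complex polynomials of degree at most two. Let $\eta_j$ be the distance from column $j$ of $\hat B$ to $\{\pm e_1,\dots,\pm e_m\}$, so that $\eta_j\le\varepsilon_n$.

*Proposition:* Let $\lambda_1$ have finite variance and put $\nu_n=\|D_I\|_\lambda+\|D_{\hat B}\|_\lambda$. Then $\nu_n=O_P(n^{-1/2})$. Moreover, $\eta_j=O_P(\nu_n/\kappa_j+r)$ if $S_j$ is non-Gaussian, and $\eta_j=O_P(n^{-1/2})$ if $S_j$ is Gaussian. Finally, w.h.p., for every $j_0$,

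$$\varepsilon_n\le C\Big(r+\max_{j\ne j_0}\eta_j\Big),\qquad d_n\le C\sigma_{(1)}\max_j\frac{\eta_j}{\sigma_j}.\tag{5}$$

The Proposition is proved in the Appendix.

*Proof of Theorem 1:* We have $1/\sigma_j=O_P(1)$, and Lemma 3 gives $1/\kappa_j=O_P(\sigma_j^4)$ for non-Gaussian sources. Hence $\eta_j=O_P(n^{-1/2}\sigma_j^4)$ for every $j$. Apply (5) with $j_0$ the index of $\sigma_{(1)}$, and use $\eta_{j_0}\le\varepsilon_n$. This proves (4).

A moment of order $p<2$ gives $\sigma_j=o(n^{1/p-1/2})$ a.s., by the Marcinkiewicz–Zygmund law for $S_j^2$. Thus $d_n=o_P(n^{3/p+1/p'-5/2})$ if $p'<2$, and $d_n=O_P(n^{-1/2})$ if $p'=2$. ∎

### C. Power Tails and Super-Efficiency

A source has *index* $\alpha\in(0,2)$ if $c\le x^\alpha P(|S|>x)\le C$ for large $x$. This includes all non-Gaussian stable laws. A source of finite variance is assigned index 2.

*Theorem 2:* Let $\lambda_1$ have finite variance, and let the sources have indices $\alpha_1\ge\dots\ge\alpha_m$. Put $\gamma_j=\frac14\max(0,\alpha_1+\alpha_2-2\alpha_j)$.

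i) We have

$$\varepsilon_n=O_P\big(n^{-1/2+\gamma_{m-1}}\big),\qquad d_n=O_P\Big(\max_{j<m}n^{-1/2+\gamma_j+1/\alpha_m-1/\alpha_j}\Big).$$

ii) If all indices equal $\alpha$, then $d_n=O_P(n^{-1/2})$. If also $\alpha<1$, then

$$d_n=O_P\big(n^{-1/2-\min(\alpha,1-\alpha)/2}\big).$$

iii) Suppose that $m=2$, the weight is Gaussian, and both sources have the same symmetric stable law with $1\le\alpha<2$. Then $\sqrt n\,d_n$ does not tend to zero in probability.

By i), separation holds for all indices when $m\le3$. Also, consistency holds for any mixture of finite-variance sources and sources with a common index $\alpha>1$. By ii) and iii), for the Gaussian weight, the conjectured super-efficiency $d_n=o_P(n^{-1/2})$ holds if and only if $\alpha<1$.

Let $V_j$ be the difference of two independent draws from the empirical law of $Z_j$. Write $E_*,P_*$ for expectation and probability over such draws, and put

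$$q_j=E_*\min(V_j^2,1),\qquad b_j=E_*\min(|V_j|,1),$$

$$s_j=n^{1/\alpha_j-1/2},\qquad \bar q_j=s_j^{-\alpha_j}=n^{\alpha_j/2-1}.$$

*Proof of i):* By Lemmas 3 and 4, $\sigma_j\asymp_Ps_j$ and $q_j=O_P(\bar q_j)$, and $1/\kappa_j=O_P(1/\bar q_j)$ for non-Gaussian sources.

We first show that $r=O_P(\sqrt{\bar q_1/n})$. If $\alpha_1=2$, this is Lemma 1. Otherwise, center the sources of index above one. For $j<k$, apply the Marcinkiewicz–Zygmund law to $S_j$, $S_k$ and $S_jS_k$, with exponents just below $\alpha_j$, $\alpha_k$ and $\alpha_k$. For every $\delta>0$ this gives

$$R_{jk}=O_P(n^{-1/\alpha_j+\delta}+n^{-1+\delta}).$$

The claim follows because $\min(1,1/\alpha_1)>1-\alpha_1/4$.

Let $B^0\in\mathcal B$ be upper triangular with positive diagonal. Then $B^0-I=O(r)$, and the constraint on the first row gives $B^0_{11}=1+O(r^2)$. By (3) and Lemma 1,

$$\nu_n\le2\|D_I\|_\lambda+C\Big(r^2+r\max_{j\ge2}\sqrt{q_j}\Big)=O_P\big(\sqrt{\bar q_1\bar q_2/n}\big).$$

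The Proposition now gives $\eta_j=O_P(n^{-1/2+\gamma_j})$. Apply (5) with $j_0=m$. ∎

*Proof of ii):* The first claim follows from i). Let $\alpha<1$ and $q=n^{\alpha/2-1}$. Lemma 4 gives $b_j=O_P(q)$ and $a_j=O_P(n^{-1/2})$. By Lemma 1, $r=O_P(n^{-1})$ and $\|D_I\|_\lambda=O_P(q^2)$. Comparing with $R^{-1/2}\in\mathcal B$ through (3), we get $\nu_n=O_P(q^2+n^{-3/2})$. The Proposition yields $d_n=O_P(q+n^{-3/2}/q)$. ∎

*Proof of iii):* Write $s=n^{1/\alpha-1/2}$ and $q=s^{-\alpha}\ge n^{-1/2}$. In this proof, redefine $Z_j=S_j/\tilde\sigma_j$ with $\tilde\sigma_j^2=\mathbb P_nS_j^2$, and define $\varphi$ and $D_B$ accordingly. By symmetry $\mathbb P_nZ_j=O_P(n^{-1/2})$, so $\tilde\sigma_j/\sigma_j=1+O_P(n^{-1})$. The bound $\|D_I\|_\lambda=O_P(qn^{-1/2})$ of Lemma 1 still holds, since its proof does not use centering.

*Step 1: Derivatives.* For $x,y\ge0$, put

$$\rho_-(x,y)=\tfrac12[\rho(x-y)-\rho(x+y)]=\int\sin(tx)\sin(ty)\lambda_1(t)\,dt.$$

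Then $0\le\rho_-(x,y)\le\rho(x-y)\min(1,xy)$, and

$$\|\operatorname{Re}\varphi_j'\|_\lambda^2=n^{-2}\sum_{i,l}|Z_j(i)Z_j(l)|\,\rho_-(|Z_j(i)|,|Z_j(l)|).$$

The diagonal terms contribute at most $1/n$. The density of $|S_j|/s$ is at most $Cqx^{-1-\alpha}$. So, restricted to the event $\tilde\sigma_j/s\in[1/K,K]$, the other terms have total expectation at most

$$C_Kq^2\int_0^\infty\!\!\int_0^\infty(xy)^{-\alpha}\min(1,xy)\,\rho\big((x-y)/K\big)\,dx\,dy=O(q^2).$$

By symmetry, $E(\operatorname{Im}\varphi_j'(t))^2\le1/n$. Therefore $\|\varphi_j'\|_\lambda+|\varphi_j'(0)|=O_P(q)$.

By (12) in the Appendix, $\partial_1\varphi-\varphi_1'\varphi_2$ has conditional second moment at most $C(1+t_2^2)q_2/n$, and likewise with the indices exchanged. Also $\sqrt{q/n}=o(q)$ and $|1-\varphi_j(t)|\le|t|\mathbb P_n|Z_j|=|t|\,o_P(1)$. Hence all derivatives (3) at $B=I$ have norm $O_P(q)$. Let $O_\theta$ be rotation by $\theta$ and let $\dot D_B=\partial_\theta D_{O_\theta B}|_{\theta=0}$. The same estimates give $\dot D_I=Q+o_P(q)$ in norm, where

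$$Q(t)=t_2[\varphi_1'(t_1)-\varphi_1'(0)]-t_1[\varphi_2'(t_2)-\varphi_2'(0)].$$

*Step 2: Stationarity.* Suppose that $d_n=o_P(n^{-1/2})$. Let $B=\hat WA\operatorname{diag}(\tilde\sigma_j)$, with rows suitably signed and ordered. Since $\sigma_1\asymp_P\sigma_2$, its off-diagonal entries are $o_P(n^{-1/2})$. The whitening constraint then makes its diagonal entries $1+O_P(n^{-1})$. Taylor's formula gives $D_B=D_I+o_P(qn^{-1/2})$ and $\dot D_B=Q+o_P(q)$. At a minimizer $\langle D_B,\dot D_B\rangle=0$, so

$$T:=\langle D_I,Q\rangle=o_P(q^2n^{-1/2}).\tag{6}$$

*Step 3: Contradiction.* Put $\ell(z)=z\rho(z)$ and $f_j(z)=\mathbb P_nZ_j[\rho(z-Z_j)-\rho(z)]$. Integration gives, in terms of sample covariances,

$$T=\operatorname{cov}_n(f_1(Z_1),\ell(Z_2))-\operatorname{cov}_n(\ell(Z_1),f_2(Z_2)).$$

Condition on all absolute values, so that the signs $\zeta_j(i)$ are independent and uniform. For $x\ge0$, the value $f_j(\pm x)$ is $\pm g_j(x)$ plus a linear form in the signs of source $j$. Here

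$$g_j(x)=\mathbb P_n|Z_j|\rho_-(x,|Z_j|)\le x\|\operatorname{Re}\varphi_j'\|_\lambda .$$

The linear form is the same for $x$ and $-x$, and its $l$th coefficient is at most $|Z_j(l)|/n$ in modulus. Thus $T$ is bilinear in $\zeta_1,\zeta_2$. With $x=|Z_1(i)|$ and $y=|Z_2(i)|$, the coefficient of $\zeta_1(i)\zeta_2(i)$ is

$$\frac{n-1}{n^2}\big[g_1(x)\ell(y)-\ell(x)g_2(y)\big]+O\big((x+y)n^{-2}\big).\tag{7}$$

Choose $K$ so that, with probability at least $3/4$, both $\tilde\sigma_j/s$ lie in $[1/K,K]$ and $\|\operatorname{Re}\varphi_2'\|_\lambda\le Kq$. For $x_0\ge K$ and $0<y_0<1$, call $i$ good if

$$|S_1(i)|/s\in[x_0,x_0+1/K],\qquad |S_2(i)|/s\in[y_0,1].$$

Since $nq\to\infty$, w.h.p. a fraction at least $c_Kqx_0^{-1-\alpha}$ of the sample meets the first condition. So for good $i$ the bracket in (7) is at least

$$qy\big[c_Kx_0^{-1-\alpha}-K\ell(x_0/K)\big].$$

Fix $x_0$ large enough that this is positive. Then fix $y_0$ small enough that the binomial number of good indices has mean at least $100nq^2\ge100$ for large $n$.

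With probability at least $1/2$, there are then at least $nq^2$ coefficients exceeding $cq/n$. In that case the conditional second moment of $T$ is at least $cq^4/n$. A bilinear form in independent signs satisfies $ET^4\le9(ET^2)^2$. The Paley–Zygmund inequality therefore contradicts (6). ∎

## III. Limits of the Gaussian Weight

*Theorem 3:* Let the weight be Gaussian.

i) Let $m\ge4$. Take $m-2$ uniform sources and two sources with a common law $F$. There is a symmetric $F$, with finite moments of every order below $8/5$, for which neither separation nor consistency holds. Both also fail when $F$ is standard Cauchy.

ii) Let $m=2$, let $S_1$ be Bernoulli$(1/5)$, and let $S_2=e^{1/U}$ with $U$ uniform on $(0,1)$. Then both rows of $[\hat WA]$ tend to $e_1$ in probability, up to sign.

Part i) shows that the order 8/5 in Theorem 1 is sharp, as is the condition $\alpha>1$ noted after Theorem 2. The failure arises because mixing the heavy sources can cancel part of the sampling noise of the light ones. Part ii) contradicts [4, Th. 4 ii)] as printed. Theorem 1 repairs that statement: separation always holds, and consistency holds if the heavy source has a finite mean.

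### A. Two Heavy-Tailed Sources

*Proof of i):* Put $L=\{1,\dots,m-2\}$ and $H=\{m-1,m\}$. Standardize the uniform sources and let $c_L$ be their joint characteristic function. Let $c_F$ be that of $F$.

*Step 1: The laws.* Along a subsequence of $n$, we construct events $\mathcal G_n$ that depend only on the heavy sources and satisfy $P(\mathcal G_n)\ge c$. On $\mathcal G_n$, for $j\in H$, we will have $\sigma_j\ge n^{1/8}/2$ and

$$\sqrt n\log c_F(u/\sigma_j)=f_j(u)-\omega_nu^2+o(1)\tag{8}$$

uniformly in $|u|\le\log n$, with $\omega_n$ independent of $j$.

For the Cauchy law, take $\mathcal G_n=\{1/K\le\sqrt n/\sigma_j\le K,\ j\in H\}$ with $K$ large (Lemma 4). Then (8) holds with $f_j(u)=-\sqrt n|u|/\sigma_j$ and $\omega_n=0$.

For the other law, put mass $1/(2n_l)$ at each of $\pm M_l$, $l\ge1$, and the remaining mass at zero. Start with $n_1=12$ and $M_1=3$. Given the terms with $l<k$, let $\beta_2,\beta_4$ be the second and fourth cumulants of the law built from those terms alone. Set

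$$n_k=2n_{k-1}+\lceil e^{M_{k-1}}\rceil,\qquad M_k=\beta_4^{1/4}n_k^{5/8}.$$

Since $\sum1/n_l\le1/6$, the Cauchy–Schwarz inequality shows that $\beta_4$ is at least half the corresponding fourth moment. Thus the $M_k$ increase and $1\le\beta_4\le M_{k-1}^4\le\log^4n_k$. Consequently $\sum M_k^p/n_k<\infty$ for $p<8/5$, while the variance is infinite.

For $n=n_k$, let $\mathcal G_n$ require that each heavy sample contain exactly one value of modulus $M_k$ and none larger, and that

$$|\sigma_j^2-M_k^2/n-\beta_2|\le n^{-1/4}.$$

The other values are bounded by $\log n$, so Chebyshev's inequality gives $P(\mathcal G_n)\to e^{-2}$. For $|v|\log n$ small,

$$\log c_F(v)=-\beta_2v^2/2+\beta_4v^4/24+O\big((v\log n)^6+1/n\big).$$

As $(M_k^2/n)^2=\beta_4\sqrt n$, (8) holds with $f_j(u)=u^4/24$ and $\omega_n=\frac12\sqrt n\,\beta_2/(M_k^2/n+\beta_2)$.

*Step 2: The heavy block.* From here on, remainders are taken on $\mathcal G_n$, in $\|\cdot\|_\lambda$, and uniformly in $\theta$. Let $D^H_\theta$ be the function $D$ computed from the heavy sources alone at the rotation $O=O_\theta$. We claim that $\sqrt nD^H_\theta=\delta_\theta+o_P(1)$, where

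$$\delta_\theta(t_H)=\sum_{j\in H}\Big[f_j\Big(\sum_{k\in H}t_kO_{kj}\Big)-\sum_{k\in H}f_j(t_kO_{kj})\Big].$$

The region $\|t_H\|>\log n$ has $\lambda$-mass $o(1/n)$ and can be ignored. We have

$$|e^{\mathrm iv\cdot x}-e^{\mathrm iv'\cdot x}|\le2\|v-v'\|^{1/4}\|x\|^{1/4},\qquad E\|\mathbf S_H\|^{1/2}<\infty.$$

So the class $\{e^{\mathrm iv\cdot x}:\|v\|\le1\}$ has polynomial $L^2$ bracketing numbers and is Donsker [17, Th. 19.5]. By asymptotic equicontinuity, the e.cf. of $\mathbf S_H$ is uniformly within $o_P(n^{-1/2})$ of its expectation on shrinking neighborhoods of zero.

We may therefore use population characteristic functions. By (8), the logarithms of the two terms of $D^H_\theta$ then tend to zero uniformly, and $\sqrt n$ times their difference is $\delta_\theta+o(1)$. The $\omega_n$ terms cancel because $O$ is orthogonal. Centering contributes only a phase tending to one, since $\bar S_j/\sigma_j\to_P0$ by symmetry. This proves the claim.

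In both examples $\|\delta_\theta\|_\lambda\le C\operatorname{dist}(\theta,\frac\pi2\mathbb Z)$. Also $\int\delta_{\pi/4}\lambda\,dt\ge c$: the integral equals $(\sqrt2-1)\sqrt{2/\pi}\sum_{j\in H}\sqrt n/\sigma_j$ for the Cauchy law, and $1/8$ for the other.

*Step 3: The full contrast.* Let $B_\theta=\operatorname{diag}(I,O_\theta)$. Let $\varphi_L,\varphi_H$ be the block e.cf.'s and put $D^L=\varphi_L-\prod_{j\in L}\varphi_j$. Then

$$D_{B_\theta}(t)=(\varphi-\varphi_L\varphi_H)(B_\theta^Tt)+D^L(t_L)\varphi_H(O_\theta^Tt_H)+D^H_\theta(t_H)\prod_{j\in L}\varphi_j(t_j).$$

By Lemmas 1 and 3, $a_j\to0$ for $j\in H$, so $\varphi_H\to1$. The norm of the first term does not depend on $\theta$. It is $o_P(n^{-1/2})$ by (12), applied to the two blocks. Further, $\varphi$ and its gradient are bounded and converge locally uniformly to $c_L$ and its gradient. Hence, by (3), if $B=B_\theta+\Xi/\sqrt n$ with $\Xi=O_P(1)$, then

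$$\sqrt nD_B=\sqrt nD^L+c_L\delta_\theta+\sum_{j\in L}\sum_{k\ne j}\Xi_{kj}\,t_k\,\partial_jc_L+o_P(1).\tag{9}$$

By the Proposition, $\eta_j=O_P(n^{-1/2})$ for $j\in L$. So, after a signed row permutation, $\hat B$ has this form with some angle $\hat\theta$. Compare it with $B'=B_{\pi/4-\hat\theta}\hat B\in\mathcal B$.

The terms of (9) with $k\in L$ are the same for both matrices. The sum of the terms with $k\in H$ has the same norm for both, and is orthogonal to all functions of $t_L$. Every term of the double sum is odd in $t_j$, and so is orthogonal to $c_L\delta_\theta$. Therefore

$$0\le n\|D_{B'}\|_\lambda^2-n\|D_{\hat B}\|_\lambda^2=\Phi(\pi/4)-\Phi(\hat\theta)+o_P(1),\tag{10}$$

where

$$\Phi(\theta)=2\xi_n\int\delta_\theta\lambda\,dt+\|c_L\|_\lambda^2\|\delta_\theta\|_\lambda^2,\qquad \xi_n=\sqrt n\langle D^L,c_L\rangle.$$

*Step 4: The noise term.* With $g(z)=E\rho(z-S_1)$,

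$$\xi_n=\sqrt n\Big[\mathbb P_n\prod_{j\in L}g(Z_j)-\prod_{j\in L}\mathbb P_ng(Z_j)\Big].$$

View the bracket as a function of the locations and scales used to standardize. Its population version vanishes identically. So it has gradient $O_P(n^{-1/2})$ at the true values, and it has a locally bounded Hessian. We may thus replace $Z_j$ by $S_j$.

By the delta method, $\xi_n$ is asymptotically normal. The variance is positive, because a product of at least two nonconstant functions of separate variables is not additive. Also, $\xi_n$ is independent of $\mathcal G_n$.

For any fixed $K'>0$, the event $\mathcal G_n\cap\{-2K'\le\xi_n\le-K'\}$ therefore has probability bounded away from zero for large $n$. If $K'$ is large, then on this event $\Phi(\pi/4)\le-2$, while $|\Phi|\le1$ on a fixed neighborhood of $\frac\pi2\mathbb Z$. By (10), $\hat\theta$ avoids that neighborhood on this event, up to a set of vanishing probability. Separation fails, and hence so does consistency. ∎

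### B. One Heavy-Tailed Source

*Proof of ii):* Call a quantity negligible if it is $O_P(n^{-K})$ for every $K$. W.h.p. the largest value of $S_2$, at index $i^*$, exceeds all the others by a factor $e^{\sqrt n}$. Thus $1/\sigma_2$ is negligible. Up to negligible errors, $Z_2$ equals $\sqrt{n-1}$ at $i^*$ and $-1/\sqrt{n-1}$ elsewhere.

Put $Y=(Z_1-R_{12}Z_2)/\sqrt{1-R_{12}^2}$. Since $Y$ is centered and orthogonal to $Z_2$, the value $Y(i^*)$ is negligible. Elsewhere $Y=Z_1+O_P(1/n)$ uniformly. Up to signs, the feasible outputs are $O_\theta(Y,Z_2)^T$. Their squared contrast is

$$J(\theta)=n^{-2}\operatorname{tr}(G_1\Pi G_2\Pi),$$

where $\Pi$ is the centering projection and $G_k$ is the Gram matrix of output $k$ for the kernel $\rho$.

At $\theta=0$, the following hold up to negligible errors. First, $\partial_\theta G_2=0$ and $\Pi G_2\Pi=2ww^T$ with $w=\Pi e_{i^*}$. Second, the only nonzero entries of $\partial_\theta G_1$ are $n\rho'(Y(l))/\sqrt{n-1}$, at $(i^*,l)$ and $(l,i^*)$ for $l\ne i^*$. Hence

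$$n^{3/2}J'(0)=-4\,\mathbb P_n\rho'(Y)+o_P(1)\to_P-\tfrac85\big(e^{-1/8}-e^{-2}\big)\ne0.$$

The function $J$ has period $\pi/2$, and $|J''|\le C$. So w.h.p. every minimizer is at distance at least $cn^{-3/2}$ from $\frac\pi2\mathbb Z$. In both outputs, the coefficient of $S_1$ then has modulus at least $cn^{-3/2}$, while that of $S_2$ is negligible. ∎

## IV. Consistency With a Slowly Decaying Weight

After whitening, the bulk of source $j$ is visible at frequencies of order $\sigma_j$, which the Gaussian weight ignores. We now keep the estimator (2) and take

$$\lambda_1(t)=\frac1{2(e+|t|)\log^2(e+|t|)}.\tag{11}$$

*Theorem 4:* Suppose that for some $p\in(0,1]$, every source satisfies $E|S_j|^p<\infty$ and $\sup_xP(|S_j-x|\le h)\le Ch^p$ for all $h>0$. Then PCFICA with the weight (11) is consistent.

The second condition holds for every bounded density. The theorem thus covers any number of stable sources with arbitrary indices, as well as the Cauchy example of Theorem 3. The weight does not depend on $p$ or $n$.

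*Proof:* Let $\hat\Delta(M)$ and $\Delta(M)$ be the empirical and population squared contrasts of $M\mathbf S$. Let $c_j$ be the characteristic function of $S_j$. For some $K$, w.h.p. every matrix in $\mathcal B\Gamma^{-1}$ has all its row norms in $[n^{-K},K]$.

*Step 1: Uniform approximation.* Cover the ball $\|u\|\le mKe^{\sqrt n}$ by a grid of mesh $n^{-1/p}$, with at most $e^{C\sqrt n}$ points. Use Hoeffding's inequality on the grid, and $|e^{\mathrm ix}-1|\le2|x|^p$ between grid points. It follows that the e.cf. of $\mathbf S$ has uniform error $O_P(n^{-1/4})$ on the ball. The region $\max_k|t_k|>e^{\sqrt n}$ has $\lambda$-mass at most $m/\sqrt n$. Hence

$$|\hat\Delta^{1/2}-\Delta^{1/2}|=O_P(n^{-1/4})$$

uniformly over matrices with row norms at most $K$.

*Step 2: A good feasible matrix.* Relabel so that $\sigma_1\le\dots\le\sigma_m$, and let $B^0\in\mathcal B$ be upper triangular with positive diagonal. Then

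$$B^0\Gamma^{-1}=\operatorname{diag}(\mu)(I+N),$$

where $N$ is strictly upper triangular and $\|N\|=O_P(n^{-1/2})$. With $u_k=\mu_kt_k$, the population integrand is the squared modulus of

$$\prod_jc_j\Big(u_j+\sum_{k<j}u_kN_{kj}\Big)-\prod_k\Big[c_k(u_k)\prod_{j>k}c_j(u_kN_{kj})\Big].$$

Where $\max_k|u_k|\le n^{1/4}$, this difference has modulus at most $C(n^{1/4}\|N\|)^p$.

Where $|u_k|>n^{1/4}$, each product is bounded by some $|c_k(u_k+a)|$, with $a$ not depending on $u_k$. Uniformly in $a$,

$$\int_{|u|\le2T}|c_k(u+a)|^2du\le e^2\int|c_k(u+a)|^2\rho(u/T)\,du\le CT\,E\rho\big(T(S_k-S_k')\big)\le CT^{1-p},$$

where $S_k'$ is an independent copy of $S_k$. Under $\lambda$, the density of $u_k$ is at most $1/|u_k|$. Summing over $T=2^ln^{1/4}$, $l\ge0$, shows that this region contributes $O(n^{-p/4})$. Thus $\Delta(B^0\Gamma^{-1})=O_P(n^{-p/4})$. By Step 1 and minimality, $\Delta(\hat WA)=O_P(n^{-p/4})$.

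*Step 3: Removing the row scales.* Fix $T$. If $\mu\in[n^{-K},K]$ and $|u|\le T$, then $\lambda_1(u/\mu)/\mu\ge c_T/\log^2n$. So the part of $\Delta([\hat WA])$ over $[-T,T]^m$ is $O_P(n^{-p/4}\log^{2m}n)$. Letting $T$ grow gives $\Delta([\hat WA])\to_P0$.

The function $\Delta$ is continuous on the compact set of matrices with unit rows, so it remains to identify its zeros there. By the Darmois–Skitovich theorem [9], a source that occurs in two independent linear forms is Gaussian. Two forms sharing only one nondegenerate Gaussian source are dependent, as their characteristic function near zero shows. Hence at a zero of $\Delta$ each source occurs in at most one row, and the matrix is a signed permutation. Therefore $d_n\to_P0$. ∎

## V. Conclusion

PCFICA tolerates any number of infinite-variance sources. Moments of order 8/5 suffice for every weight of finite variance, and this order is optimal for the Gaussian weight when $m\ge4$. With the weight (11), any positive order suffices if the distribution functions are Hölder continuous. These results concern the global minimizer of the contrast. We have not determined the optimal moment order for $m\le3$. For two stable sources and the Gaussian weight, Theorem 2 gives separation always, but gives consistency only when $|1/\alpha_1-1/\alpha_2|<1/2$.

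## Appendix

The first lemma rests on the classical variance formula for permuted samples [13]. It quantifies the fact that $R\to_PI$, proved in [4].

*Lemma 1:* For arbitrary sources, $r=O_P(n^{-1/2})$, $R_{jk}=O_P(a_ja_k)$ for $j\ne k$, and $a_j\le3\sqrt{q_j}$. If $\lambda_1$ has finite variance, then

$$\|D_I\|_\lambda=O_P\Big(\max_{j<k}\sqrt{q_jq_k/n}\Big)\quad\text{and}\quad\|D_I\|_\lambda=O_P\Big(\max_{j<k}b_jb_k\Big).$$

*Proof:* Let $\mathcal F$ be generated by the marginal empirical laws. Given $\mathcal F$, the $m$ samples are in independent, uniformly random orders. Suppose that $\mathbb P_nf_j(Z_j)=0$ with $f_j$ determined by $\mathcal F$. Two distinct positions then have conditional covariance $-\mathbb P_n|f_j|^2/(n-1)$. So for an index set $\mathcal J$ with $|\mathcal J|\ge2$,

$$E\Big[\Big|\mathbb P_n\prod_{j\in\mathcal J}f_j(Z_j)\Big|^2\,\Big|\,\mathcal F\Big]\le\frac1{n-1}\prod_{j\in\mathcal J}\mathbb P_n|f_j|^2.\tag{12}$$

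Taking $f_j(z)=z$ bounds $r$. Also $E(|R_{jk}|\mid\mathcal F)\le a_ja_k$. Since $E_*V_j^2=2$, splitting at $|V_j|=1$ gives $a_j\le E_*|V_j|\le(1+\sqrt2)\sqrt{q_j}$.

Now take $f_j=e^{\mathrm it_jZ_j}-\varphi_j(t_j)$, so that

$$D_I=\sum_{|\mathcal J|\ge2}\Big(\prod_{j\notin\mathcal J}\varphi_j\Big)\,\mathbb P_n\prod_{j\in\mathcal J}f_j.$$

We have $\mathbb P_n|f_j|^2=E_*(1-\cos t_jV_j)\le\min\{1,2(1+t_j^2)q_j\}$, and (12) gives the first bound on $D_I$. By Minkowski's inequality, the norm of each term has conditional mean at most $\prod_{j\in\mathcal J}\mathbb P_n\|f_j\|_\lambda$. Since $\mathbb P_n\|f_j\|_\lambda\le E_*\|e^{\mathrm itV_j}-1\|_\lambda\le Cb_j$, the second bound follows. ∎

The next lemma is a quantitative form of a known principle: independence makes the Hessian of the log characteristic function diagonal [16], [18]. Fix a smooth, even, real $\chi$ supported in $(-\tau,\tau)$, with $\int\chi=1$ and Fourier transform $\hat\chi\ge0$. Put $\psi_j=\log\varphi_j$ and $v_j=-\int\chi''\operatorname{Re}\psi_j$. The $v_j$ are bounded.

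*Lemma 2:* If $r\le1/2$, then for all $B\in\mathcal B$, all $j$, and all $k\ne l$,

$$\kappa_j|B_{kj}B_{lj}|+\Big|\sum_iv_iB_{ki}B_{li}\Big|\le C\big(\|D_B\|_\lambda+\|D_I\|_\lambda\big).$$

*Proof:* Let $u=B^Tt\in[-\tau,\tau]^m$, so that $\|t\|^2=u^TRu\le3/8$. By centering and whitening, each of

$$|\varphi(u)-1|,\qquad\sum_j|\varphi_j(u_j)-1|,\qquad\sum_k|\varphi(t_kB_k)-1|$$

is at most $3/16$. Principal logarithms therefore add, and

$$\Lambda=\sum_j\psi_j(u_j)-\sum_k\log\varphi(t_kB_k)$$

satisfies $|\Lambda|\le2|D_I(u)|+2|D_B(t)|$. Both $B$ and $B^{-1}$ are bounded, and $\lambda$ is bounded below on compact sets. So the $L^2$ norm of $\Lambda$ on the cube is at most $C(\|D_B\|_\lambda+\|D_I\|_\lambda)$. Moreover,

$$\partial_{t_k}\partial_{t_l}\Lambda=\sum_iB_{ki}B_{li}\psi_i''(u_i).\tag{13}$$

Let $h$ be a unit vector of $L^2[-\tau,\tau]$ orthogonal to the quadratics, and put $w(x)=\int_{-\tau}^x(x-y)h(y)\,dy$. Then $w$ and $w'$ vanish at both endpoints, and $\int w=0$. Integrate (13) against $w(u_j)\prod_{i\ne j}\chi(u_i)$. The right side becomes $B_{kj}B_{lj}\int\psi_jh$. After two integrations by parts, the left side is at most $C\|\Lambda\|_{L^2}$ in modulus. The supremum over $h$ gives the bound on the first term. Integrating against $\prod_i\chi(u_i)$ and taking real parts bounds the second. ∎

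*Lemma 3:* If $S_j$ is Gaussian, then $v_j\to1$ a.s. Otherwise $1/\kappa_j=O_P(\sigma_j^4)$. If $S_j$ has infinite variance, then $q_j\to0$ and $v_j\to0$ a.s., and w.h.p.

$$\kappa_j\ge c\,E_*\min(V_j^4,|V_j|^{-1}).$$

*Proof:* Drop the index $j$. Under finite variance, $\psi$ converges uniformly a.s. to the log characteristic function of the standardized source. That limit is quadratic near zero only for the Gaussian law, where it is $-t^2/2$. This settles the finite-variance case.

Under infinite variance, $\sigma\to\infty$ a.s. Let $\mu=E_*\min(V^4,|V|^{-1})$. The law of $\sigma V$ converges a.s. to that of $S-S'$, which has infinite fourth moment. Hence $\mu\le q\to0$ and $\sigma^4\mu\to\infty$. Split $q$ at $|V|=K/\sigma$ and $|V|=1$. Hölder's inequality and $E_*V^2=2$ give

$$q\le K^2/\sigma^2+\big(\mu\,P_*(|\sigma V|>K)\big)^{1/2}+2^{1/3}\mu^{2/3}.$$

Letting first $n$ and then $K$ grow yields $q^2=o(\mu)$.

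On $[-\tau,\tau]$, we have $2\operatorname{Re}\psi(t)=E_*\cos tV-1+O(q^2)$. In particular $v=O(q)$. Define

$$h(t)=\int_0^1\delta^{-1}\chi^{(4)}(t/\delta)\,d\delta .$$

This function is supported in $[-\tau,\tau]$, is orthogonal to the quadratics, and has $L^2$ norm at most $2\|\chi^{(4)}\|_{L^2}$. Its Fourier transform satisfies

$$\hat h(x)=\int_0^1(\delta x)^4\hat\chi(\delta x)\,d\delta\ge c\min(x^4,|x|^{-1}).$$

Thus $C\kappa\ge2\int h\operatorname{Re}\psi\ge c\mu-Cq^2$. Since $q^2=o(\mu)$ and $\sigma^4\mu\to\infty$, both bounds on $\kappa$ follow. ∎

*Lemma 4:* If $S_j$ has index $\alpha<2$, then $\sigma_j\asymp_Ps_j$, $q_j=O_P(\bar q_j)$, and $1/\kappa_j=O_P(1/\bar q_j)$. If $\alpha<1$, then also $b_j=O_P(\bar q_j)$ and $a_j=O_P(n^{-1/2})$.

*Proof:* Drop the index $j$. The tail condition gives $\max_i|S(i)|\asymp_Pn^{1/\alpha}$ and, for $\beta>\alpha$,

$$E\min(|S|/x,1)^\beta=O(x^{-\alpha}).$$

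Taking $x=n^{1/\alpha}$ yields $\sum_i|S(i)|^\beta=O_P(n^{\beta/\alpha})$. Also, $2n\sigma^2$ is at least the squared sample range. These facts give the claims on $\sigma$ and $a$. Taking $x=s$ gives those on $q$ and $b$.

For large $K$ we have $P(2s<|S|\le Ks)\ge c\bar q$, and $n\bar q\to\infty$. W.h.p. at least half the observations have $|S|\le s$. Hence $P_*(s\le|\sigma V|\le(K+1)s)\ge c\bar q$ w.h.p., and Lemma 3 bounds $\kappa$. ∎

*Proof of the Proposition:* Since $R^{-1/2}\in\mathcal B$, (3) and Lemma 1 give $\nu_n=O_P(n^{-1/2})$. The matrix $O=\hat BR^{1/2}$ is orthogonal, and $\|\hat B-O\|\le Cr$. So each column of $\hat B$ has length $1+O(r)$ and an entry of modulus at least $c$. Lemma 2 bounds the other entries of column $j$ by $C\nu_n/\kappa_j$. This proves the claim for non-Gaussian sources.

Let $S_g$ be Gaussian. Put $v_i'=0$ for non-Gaussian sources of finite variance, and $v_i'=v_i$ for all others. The former have $\eta_i=O_P(n^{-1/2})$. By Lemma 2, the off-diagonal entries of $O\operatorname{diag}(v')O^T$ are therefore $O_P(n^{-1/2})$. By Lemma 3, its eigenvalue $v'_g$ tends to one and the others tend to zero. A simple eigenvector of a symmetric matrix moves by at most a constant times the perturbation divided by the spectral gap [5] (see also [3]). Comparing the matrix with its diagonal part gives $\eta_g=O_P(n^{-1/2})$.

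If $m-1$ columns of $O$ lie within a small distance $\eta$ of signed coordinate vectors, then orthogonality puts $O$ within $C\eta$ of a signed permutation. This proves the first bound in (5), which is trivial when $\eta$ is not small. For the second, if $\varepsilon_n$ is small, arrange the rows so that $\hat B$ is near $I$. Then

$$d_n\le C\max_{k\ne j}|\hat B_{kj}|\,\sigma_k/\sigma_j\quad\text{and}\quad|\hat B_{kj}|\le\eta_j\quad(k\ne j).$$

Otherwise $\max_j\eta_j\ge c$, and the bound is again trivial. ∎
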